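# On the Parallel Complexity of Finding an Approximate PageRank Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a stochastic $n\times n$ matrix $P$, a probability vector $p$ with $\|P^Tp-p\|_\infty\le\varepsilon$ is sought, with no assumption on the spectral gap. For matrices with at most $s$ nonzero entries in each row and column, Gasnikov and Dmitriev solved the one-sided version of this problem in $\tilde O(\varepsilon^{-2})$ successive iterations and $\tilde O(n+s/\varepsilon^2)$ operations. Two faster parallel methods are proposed. The first needs only row sparsity, makes at most $17\varepsilon^{-1/2}$ iterations, and has parallel time (depth) $\tilde O(\varepsilon^{-1/2})$. It performs $\tilde O(s/\varepsilon+\varepsilon^{-3/2})$ operations deterministically, or $\tilde O(s/\varepsilon)$ with randomization, and it extends to every $l_q$ norm with $q>1$. The second method is randomized and also uses column sparsity. A lower bound is proved for $s\ge4$ and matrices stored as unordered lists. In that model, for sparse rows and columns and any budget of $W\ge\min\{s^2/\varepsilon,s/\varepsilon^2\}$ operations, the least possible depth is $\min\{\varepsilon^{-1/2},1+s^2/(\varepsilon W)\}$, up to logarithmic factors in work and depth.

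**Keywords:** PageRank, sparse matrix, parallel algorithm, power method, lower complexity bounds.

## 1. INTRODUCTION

The ranking of web pages introduced by Brin and Page [1] leads to the equation $P^Tp=p$, where $P=\|p_{ij}\|$ is row-stochastic and $p$ is a probability vector. In huge dimensions, one would like to solve it approximately without reading the whole matrix, and to share the computation among many processors.

Gasnikov and Dmitriev [2] measured accuracy by
$$f(p)=\max_j\,(P^Tp-p)_j,\qquad 0\le f(p)\le\|P^Tp-p\|_\infty .$$
In their terminology, $P$ satisfies the *$S$-condition* if each row has at most $s$ nonzero entries, and the *$\bar S$-condition* if the same also holds for each column. Their main theorem concerns the Grigoriadis–Khachiyan algorithm [3] under the $\bar S$-condition. It gives $f(p)\le\varepsilon$ with probability at least $1-\sigma$ after
$$12(\ln(2n+1)+\ln\sigma^{-1})\,\varepsilon^{-2}\ \text{ iterations and }\ O\big(n+s\ln n\ln(n/\sigma)\,\varepsilon^{-2}\big)\ \text{ operations.}\tag{1}$$
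Each iteration depends on the previous one, so the first number limits the gain from parallelization. This paper asks how many successive steps are really needed.

Theorem 1 replaces the numbers in (1) by $17\varepsilon^{-1/2}$ and $\tilde O(s/\varepsilon)$, bounds the full norm of the residual, and drops column sparsity. Theorems 1–3 together show that, under the $\bar S$-condition with $s\ge4$ and with $\tilde O(s/\varepsilon^2)$ operations allowed, the optimal parallel time is
$$\min\{\varepsilon^{-1/2},\ 1+s\varepsilon\}$$
up to logarithmic factors, in the following model.

**Remark 1.** Each row and each column is stored as a list of its nonzero entries (index and value), in arbitrary order and with known length. Arithmetic is exact. *Work* is the total number of operations, and *depth* is the running time on a parallel shared-memory machine. The output is the list of nonzero components of $p$. Throughout, $\varepsilon,\sigma\in(0,1/2)$. The symbol $\tilde O$ hides powers of $\ln(n/(\varepsilon\sigma))$, and constants may depend on the norm index $q$.

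**Remark 2.** As in the theorem of [2], the guarantees concern the residual. Closeness to a stationary distribution requires further assumptions on $P$.

Section 2 compares the results with earlier work. Section 3 collects the tools. Sections 4 and 5 describe the two algorithms, and Section 6 gives the lower bound. The proofs are in the Appendix.

## 2. OVERVIEW OF KNOWN METHODS AND COMPARISON WITH THE NEW ONES

Logarithmic factors are omitted in the table. Its last column shows how the residual is measured.

| Method | Condition | Work | Depth | Objective |
|---|---|---|---|---|
| Gasnikov, Dmitriev [2] | $\bar S$ | $n+s/\varepsilon^2$ | $\varepsilon^{-2}$ | $f$ |
| Anikin et al. [4] | $\bar S$ | $n+s/\varepsilon^2$ | $\varepsilon^{-2}$ | $l_\infty$ |
| Anikin et al. [4] | $\bar S$ | $n+s^2/\varepsilon^2$ | $\varepsilon^{-2}$ | $l_2$ |
| Polyak, Tremba [5] | $S$ | $sn/\varepsilon$ | $\varepsilon^{-1}$ | $l_1$ |
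| Laplacian solvers (see Lemma 2) | $S$ | $sn$ | $1$ | $l_1$ |
| Theorem 1, deterministic | $S$ | $s/\varepsilon+\varepsilon^{-3/2}$ | $\varepsilon^{-1/2}$ | $l_\infty$ |
| Theorem 1, randomized | $S$ | $s/\varepsilon$ | $\varepsilon^{-1/2}$ | $l_\infty$ |
| Theorem 1, deterministic | $S$ | $s/\varepsilon^2$ | $\varepsilon^{-2/3}$ | $l_2$ |
| Theorem 2, $1\le D\le\max\{1,s\varepsilon\}$ | $\bar S$ | $s^2/(\varepsilon D)$ | $D$ | $l_\infty$ |

Minimizing $f$ is a matrix game. The coordinate methods for games in [6] exploit sparsity, but they either make a number of steps proportional to $\varepsilon^{-2}$ or pass over the entire matrix. Karmarkar, O'Carroll, and Sidford [7] solve general games with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products, each of which reads the entire matrix. The same is true of the directed Laplacian and M-matrix solvers [8–12] and of the parallel methods [13, 14]: all of them process the whole input.

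The closest local method is that of Cui, Wei, and Yang [15]; see also [16]. It accelerates the push algorithm of Andersen, Chung, and Lang [17] by solving linear systems on a growing active set. For personalized PageRank on an *undirected* graph with teleportation probability $\alpha$, it needs $\tilde O(\min\{\alpha^{-1/2},\varepsilon^{-1}\})$ enlargements of that set. The square root there comes from reversibility. Step 3 of Algorithm 1 below is an active-set loop of the same kind. Our square root, however, has a different origin and holds for arbitrary directed chains.

## 3. AUXILIARY FACTS

Fix $q\in(1,\infty]$ and define $r$ by $1/q+1/r=1$. Put
$$\gamma=\varepsilon/8,\qquad Q=(1-\gamma)P^T,\qquad n_0=\min\{n,\lceil\gamma^{-r}\rceil\}.$$
Let $\nu$ be the uniform distribution on the vertices $1,\dots,n_0$.

**Lemma 1.** *Let $x\ge0$, $X=\|x\|_1\ge1$, and $\zeta=\nu+Qx-x$. Then $p=x/X$ satisfies*
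$$\|P^Tp-p\|_q\le2\gamma+2\|\zeta\|_q/X .$$

Both algorithms move mass over the graph. Let $G\ge0$ be a matrix with column sums at most $1-\gamma$. The state consists of three nonnegative vectors: the mass $x$ sent so far, the moving mass $\mu$, and the resting mass $w$. Three operations are used.

- **Push**$(\mu')$, where $0\le\mu'\le\mu$: set $x:=x+\mu'$ and $\mu:=\mu-\mu'+G\mu'$.
- **Absorb**$(\tau)$, where $\tau\ge\|w\|_\infty$: for every $i$, transfer $\min\{\mu_i,\tau-w_i\}$ from $\mu_i$ to $w_i$.
- **Expel**$(U)$: solve $(I-G_{UU})\xi=\mu_U$, and set $x_U:=x_U+\xi$, $\mu_U:=0$, $\mu_{U^c}:=\mu_{U^c}+G_{U^cU}\,\xi$.

These operations are familiar from [15, 17] and from the divisible sandpile [18]. Each preserves nonnegativity and the vector
$$Gx-x-\mu-w.\tag{2}$$
None of them increases $\|\mu\|_1$ or $\|\mu\|_1+\|w\|_1$. For Expel, this follows from $\mathbf 1^TG_{U^cU}\xi\le\mathbf 1^T(I-G_{UU})\xi$.

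**Lemma 2.** *Let $G\ge0$ have order $K$, $m$ nonzero entries, and column sums at most $1-\gamma$. Let $b\ge0$, $\delta\in(0,1/2)$, and $\Lambda=\ln(K/(\gamma\delta\sigma))$. With probability at least $1-\sigma$, a vector $y\ge0$ with $\|(I-G)y-b\|_1\le\delta\|b\|_1$ can be found with work $(K+m)\Lambda^{O(1)}$ and depth $\Lambda^{O(1)}$.*

No novelty is claimed for Lemma 2. It is assembled from [8–12] and the parallel expander decomposition of [19]; see also [13]. A proof is included so that the depth bound can be checked. The deterministic part of Theorem 1 and the lower bound do not use it.

An *approximate Expel* applies Lemma 2 to $G_{UU}$ and $\mu_U$ and takes $\xi=y/(1+\delta)$. Then $\mathbf 1^T(I-G_{UU})\xi\le\|\mu_U\|_1$, so the monotonicity properties remain valid. The vector (2) changes by at most $2\delta\|\mu\|_1$ in the $l_1$ norm.

## 4. ALGORITHM FOR MATRICES WITH SPARSE ROWS

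The residual of the average of $k$ successive power iterates is the difference of two probability vectors divided by $k$. This gives the bound $2/k$ of [5]. If both vectors have all components at most $1/k$, the residual in the maximum norm is only $1/k^2$. The initial vector can be chosen so, and the final vector can be spread out by at most $k$ operations Expel. The rest of the construction keeps the iterates sparse.

Let $G=Q$, and let $k=2^J$ be the least power of two with $k^{1+1/r}\ge1/\gamma$. Put
$$\gamma_j=\frac{\gamma}{(j+1)(j+2)},\qquad m_j=(2^j\gamma_j)^{-r}.$$

**Algorithm 1**

**Step 1.** Initialization: $x=\nu$, $\mu=Q\nu$, $w=z=0$.

**Step 2.** Averaging: for each stage $j=0,\dots,J-1$, set $a=\|\mu\|_1$ and repeat the following at most $2^{j+1}$ times. Let $\mu'$ consist of the components of $\mu$ exceeding $a/m_j$. If $\|\mu'\|_1>a/2$, apply Push$(\mu')$. Otherwise, set $z:=z+\mu-\mu'$ and $\mu:=\mu'$, and end the stage.

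**Step 3.** Spreading: set $\tau=\|\mu\|_1/k$ and apply Absorb$(\tau)$. While $\mu\ne0$, apply Expel$(\{i:w_i=\tau\})$ followed by Absorb$(\tau)$.

**Step 4.** Output: $p=x/\|x\|_1$.

An *iteration* is one assignment to $x$. All rows of $P$ needed in an iteration can be read simultaneously.

**Theorem 1.** *Let $P$ satisfy the $S$-condition, let $1<q\le\infty$, and put $\beta=r/(r+1)$. After at most $6(8/\varepsilon)^\beta$ iterations, Algorithm 1 produces a probability vector with $\|P^Tp-p\|_q\le\varepsilon$.*

*(a) It has a deterministic implementation with depth $\varepsilon^{-\beta}\ln^{O(1)}(8s/\varepsilon)$ and work*
$$O\big(s\rho\ln(s/\varepsilon)+\varepsilon^{-3\beta}\big),$$
*where $\rho=\varepsilon^{-r}$ for $q<\infty$ and $\rho=\varepsilon^{-1}\ln^3(1/\varepsilon)$ for $q=\infty$.*

*(b) It has a randomized implementation, correct with probability at least $1-\sigma$, with depth $\tilde O(\varepsilon^{-\beta})$ and work $\tilde O(s\varepsilon^{-r})$.*

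For $q=\infty$, there are at most $17\varepsilon^{-1/2}$ iterations. For $q=2$, there are at most $24\varepsilon^{-2/3}$, and the deterministic work is $O(s\varepsilon^{-2}\ln(s/\varepsilon))$.

## 5. ALGORITHM FOR MATRICES WITH SPARSE ROWS AND COLUMNS

Now let $q=\infty$ and fix $D\ge1$. Column sparsity gives an alternative. Either some uniform distribution already solves the problem, or there is a small set $H$ that all but a few vertices enter in one step with probability at least $1/D$. In the second case, all excursions from $H$ can be explored simultaneously in $\tilde O(D)$ steps.

Let $\bar Q$ be obtained from $Q$ by replacing the entries smaller than $\gamma$ with zeros.

**Algorithm 2**

**Step 1.** Initialization: if $n\ge s/\varepsilon$, output the uniform distribution on $\lceil s/\varepsilon\rceil$ vertices and stop. Otherwise, set $U=\{1,\dots,n\}$ and $H=\{1,\dots,n_0\}$.

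**Step 2.** Search for $H$: while $|U|>16s/(\varepsilon D)$, do the following.

(a) Draw $\lceil32\varepsilon^{-1}\ln(2n^2/\sigma)\rceil$ rows from $U$ uniformly and independently. Let $H'$ be the set of positions at which their mean is at least $\varepsilon/8$.

(b) Read the columns in $H'$ and form $U'=\{i\in U:\sum_{j\in H'}p_{ij}<1/D\}$.

(c) If $|U'|\le|U|/2$, set $H:=H\cup H'$ and $U:=U'$. Otherwise, put $H''=\{j\in H':\sum_{i\in U'}p_{ij}>\varepsilon|U|/4\}$, output the uniform distribution on the vertices of $U'$ having no link to $H''$, and stop.

**Step 3.** Exploration: let $G$ be $\bar Q$ with the rows indexed by $H$ set to zero. Start from the indicator vector $x=\mathbf 1_H$, with $\mu=G\mathbf 1_H$ and $w=0$. Repeat the sequence Expel$(U)$, Absorb$(\gamma/3)$, Push$(\mu)$ exactly $\lceil D\ln(3|H|/\gamma)\rceil$ times. Denote the resulting vector $x$ by $y$.

**Step 4.** Output: let $\Phi$ be diagonal, with $\Phi_{ii}=1$ for $i\in H$ and $\Phi_{ii}=y_i/(y_i+\gamma)$ otherwise. Solve $x=\nu+\Phi\bar Qx$ and output $p=x/\|x\|_1$.

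All linear systems are solved approximately by Lemma 2.

**Theorem 2.** *Let $P$ satisfy the $\bar S$-condition, and let $1\le D\le\max\{1,s\varepsilon\}$. With probability at least $1-\sigma$, Algorithm 2 produces a probability vector with $\|P^Tp-p\|_\infty\le\varepsilon$. Its depth is $\tilde O(D)$ and its work is $\tilde O(s^2/(\varepsilon D))$.*

**Remark 3.** The case $D=1$ follows directly from Step 1 and Lemma 2. The new content is the saving of a factor $D$ in work. Step 1 also shows that, for $q=\infty$ under the $\bar S$-condition, $n$ may be replaced by $s/\varepsilon$ in the hidden logarithms.

## 6. LOWER BOUND

Consider a randomized algorithm that works in *rounds*. In each round it reads any set of cells of the row and column lists, chosen on the basis of earlier rounds. All other computation is free. The number of rounds is at most the depth, and the number of cells read is at most the work.

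The next bound applies even when only the positive part of the residual must be small. For $q=\infty$, this is exactly the objective $f$. The proof uses pointer chasing, a classical source of bounds on rounds [20].

**Theorem 3.** *Let $s\ge4$, $L\ge1$, and $N\ge\max\{s,640L\}$ be integers. Put $h=1$ in the case of the $S$-condition and $h=5N/s$ in the case of the $\bar S$-condition. Suppose that*
$$32L(L+h)^{1/r}\varepsilon\le1,\qquad h\le2^L.\tag{3}$$
*Then there is a family of irreducible stochastic matrices of a common order $n\le4N$, satisfying the corresponding condition, with the following property. Suppose an algorithm reads at most $Ns/1000$ cells and, for every matrix in the family and every ordering of the lists, finds a probability vector with $\|(P^Tp-p)_+\|_q\le\varepsilon$ with probability at least $2/3$. Then it needs at least $L/6-1$ rounds.*

Under the $S$-condition and for $\varepsilon\le1/64$, take $L=\lfloor(64\varepsilon)^{-\beta}\rfloor$ and any sufficiently large $N$. It follows that, for $s\ge4$ and every $q>1$, the iteration count in Theorem 1 is optimal up to a constant factor among algorithms that read at most $ns/4000$ cells.

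Under the hypotheses of [2], the three theorems give the following.

**Corollary.** *Consider matrices of arbitrary order satisfying the $\bar S$-condition with $s\ge4$, and success probability $2/3$. Let*
$$W\ge\min\Big\{\frac{s^2}{\varepsilon},\frac{s}{\varepsilon^2}\Big\},\qquad D_*=\min\Big\{\varepsilon^{-1/2},\,1+\frac{s^2}{\varepsilon W}\Big\}.$$
*Work $\tilde O(W)$ and depth $\tilde O(D_*)$ suffice to obtain $\|P^Tp-p\|_\infty\le\varepsilon$. With work $W$, even $f(p)\le\varepsilon$ requires depth at least $cD_*-O(\ln(1/\varepsilon))$, where $c>0$ is an absolute constant.*

**Remark 4.** The storage model matters. If every row is sorted by decreasing value, then $\bar Q$ can be read in $O(n/\varepsilon)$ operations. Under the $\bar S$-condition, Step 1 of Algorithm 2 and the solution of $x=\nu+\bar Qx$ then give depth $\tilde O(1)$ and work $\tilde O(s/\varepsilon^2)$ for every $s$.

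Theorems 1 and 3 also match when $s/\varepsilon\le W\le s^2\varepsilon^{-1/2}$. For the other budgets below the range of the Corollary, the optimal depth under the $\bar S$-condition is not determined here.

## APPENDIX

### Proof of Lemma 1

We have $P^Tx-x=\gamma P^Tx+\zeta-\nu$ and $\|P^Tx\|_q\le X$. So it suffices to show that $\|\nu\|_q=n_0^{-1/r}\le\gamma X+\|\zeta\|_q$.

This is clear if $n_0\ge\gamma^{-r}$. Otherwise $n_0=n$, and summing the components of $\zeta$ gives
$$1=\gamma X+\mathbf 1^T\zeta\le\gamma X+n^{1/r}\|\zeta\|_q .$$
Divide by $n^{1/r}$. ∎

### Proof of Theorem 1

We use the inequality
$$\|v\|_q\le\|v\|_1^{1/q}\|v\|_\infty^{1/r}\le a\,m^{-1/r}\quad\text{if }\|v\|_1\le a,\ \|v\|_\infty\le a/m.\tag{4}$$
The norm $\|x\|_1$ starts at $1$ and never decreases. Let $X$ be its final value.

*Step 2.* We claim that, after $j$ stages,
$$\|x\|_1\ge2^j\|\mu\|_1.\tag{5}$$
This holds for $j=0$. Throughout stage $j$, we have $\|\mu\|_1\le a$. If all $2^{j+1}$ pushes are made, each adds more than $a/2$ to $\|x\|_1$, which therefore reaches $2^{j+1}a$. Otherwise, the stage ends with $\|\mu\|_1\le a/2$. In both cases, (5) holds for $j+1$.

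The vector added to $z$ in stage $j$ has mass at most $a$ and components at most $a/m_j$. By (4) and (5), its $l_q$ norm is at most $2^j\gamma_ja\le\gamma_jX$. Hence $\|z\|_q\le\gamma X$.

*Step 3.* We may assume $\tau>0$. After each Absorb, $\mu$ is supported on $U=\{i:w_i=\tau\}$. After the following Expel, it is supported outside $U$. The next Absorb therefore either annihilates $\mu$ or enlarges $U$.

Since $\|w\|_1\le k\tau$, we always have $|U|\le k$. The set $U$ is nonempty at the first Expel, so Expel is applied at most $k$ times. By (5), $k\tau\le X/k$, and (4) gives
$$\|w\|_q\le k\tau\,k^{-1/r}\le Xk^{-1-1/r}\le\gamma X .$$

*Accuracy.* With exact operations, the invariance of (2) gives $\nu+Qx-x=z+w$ at termination. Approximate Expel with $\delta=\gamma/(2k)$ leaves the preceding arguments valid and adds an error of $l_1$ norm at most $\gamma$. In either case $\|\zeta\|_q\le3\gamma X$, and Lemma 1 bounds the residual by $8\gamma=\varepsilon$.

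The number of iterations is at most
$$1+\sum_{j<J}2^{j+1}+k<3k<6\gamma^{-\beta}.$$

*Complexity.* A push in stage $j$ uses at most $m_j$ rows of $P$. Counting repetitions, Steps 1 and 2 therefore use at most
$$n_0+\sum_{j<J}2^{j+1}m_j=n_0+2\gamma^{-r}\sum_{j<J}2^{-j(r-1)}\big((j+1)(j+2)\big)^r=O(\rho)$$
rows. Step 3 uses at most $k^2=O(\rho)$ rows, because $2\beta\le r$.

Store the vectors in balanced search trees, sort the contributions of each iteration by index, and apply them as a batch. This costs $O(\ln(s/\varepsilon))$ work per entry and polylogarithmic depth per iteration. After a push, only components changed by that push can exceed the threshold. Thus the whole support of $\mu$, of size $O(s\rho)$, is scanned only $O(J)$ times. Apart from the linear systems, the work is $O(s\rho\ln(s/\varepsilon))$.

For (a), maintain $(I-Q_{UU})^{-1}$ by the bordering formula, adding one vertex at a time. All principal submatrices of $I-Q$ are nonsingular. Each addition, and each multiplication of the inverse by a vector, takes work $O(k^2)$ and depth $O(\ln k)$. The totals are $O(k^3)$ and $O(k\ln k)$.

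For (b), apply Lemma 2 with failure probability $\sigma/k$ to each of at most $k$ systems. Each has at most $sk$ nonzero entries, so the total work is $\tilde O(sk^2)=\tilde O(s\varepsilon^{-r})$. ∎

### Proof of Theorem 2

*Step 1.* The column sums of $P$ are at most $s$. If the algorithm stops here, all components of both $p$ and $P^Tp$ lie in $[0,\varepsilon]$, so the output is correct. Assume now that $n<s/\varepsilon$.

*Step 2.* There are at most $\log_2n$ passes, and $|H'|\le8/\varepsilon$ in each. By the Chernoff inequality, a column with $\sum_{i\in U}p_{ij}>\varepsilon|U|/4$ is left out of $H'$ with probability at most $\sigma/(2n^2)$. So, with probability at least $1-\sigma/2$, this never happens.

Suppose the algorithm stops in (c), with output supported on $U''$. The entries in $U'\times H'$ sum to at most $|U|/D$, so $|H''|\le4/(\varepsilon D)$. By column sparsity, at most $4s/(\varepsilon D)<|U|/4$ vertices link to $H''$. Hence
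$$|U''|>|U|/4>4s/(\varepsilon D)\ge1/\varepsilon .$$
Every column sums to at most $\varepsilon|U|/4$ over $U''$. For columns outside $H'$ this follows from the sampling, for those in $H'\setminus H''$ from the definition, and for those in $H''$ the sum is zero. Again all components of $p$ and $P^Tp$ lie in $[0,\varepsilon]$.

If the algorithm does not stop, then
$$|U|\le\frac{16s}{\varepsilon D},\qquad |H|=\tilde O(1/\varepsilon),\qquad \sum_{j\in H}p_{ij}\ge\frac1D\quad\text{for all }i\notin U.\tag{6}$$

*Step 3.* By (6), the columns of $G$ outside $U$ sum to at most $1-1/D$. Before every push, $\mu$ is supported outside $U$. Hence, at the end, $\|\mu\|_1\le\gamma/3$. Also $\|w\|_\infty\le\gamma/3$.

Choose the accuracy of Expel so that the total change of (2) is at most $\gamma/3$; this affects only logarithmic factors. Initially (2) equals $-\mathbf 1_H$. Therefore
$$y\ge\mathbf 1_H,\qquad(\bar Qy)_i=(Gy)_i\le y_i+\gamma\quad\text{for }i\notin H.\tag{7}$$
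Pushes are made only from vertices with $w_i=\gamma/3$, and $\|w\|_1\le|H|$. So the support of $y$ has at most
$$m=|H|+|U|+3|H|/\gamma$$
elements.

*Step 4.* Let $x$ be the exact solution and $X=\|x\|_1$. Then $x\ge\nu$, so $X\ge1$, and $x$ vanishes outside the support of $y$.

We claim that $x\le Xy$. The vector $u=(x-Xy)_+$ vanishes on $H$, since $x_i\le X\le Xy_i$ there. For $i\notin H$, (7) gives $\Phi_{ii}(\bar Qy)_i\le y_i$, whence
$$x_i-Xy_i\le\Phi_{ii}\big(\bar Q(x-Xy)\big)_i\le(\bar Qu)_i .$$
Thus $u\le\bar Qu$, so $\|u\|_1\le(1-\gamma)\|u\|_1$ and $u=0$.

Now
$$\zeta=\nu+Qx-x=(Q-\bar Q)x+(I-\Phi)\bar Qx .$$
The components of the first term lie in $[0,\gamma X]$. The second term is nonnegative and vanishes on $H$. For $i\notin H$, its $i$th component is at most $\frac{\gamma}{y_i+\gamma}X(y_i+\gamma)=\gamma X$. By Lemma 1, the residual of $x/X$ is at most $6\gamma$.

Lemma 2 with $\delta=\gamma^2/2$ finds $x$ with $l_1$ error at most $\gamma/2$. This changes $p$ by at most $\gamma$ and the residual by at most $2\gamma$. The total is $8\gamma=\varepsilon$. The remaining failure probability $\sigma/2$ is divided among the $\tilde O(D)$ calls to Lemma 2.

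*Complexity.* There are $\tilde O(D)$ steps, each of depth $\tilde O(1)$.

If $s\varepsilon\le1$, then $D=1$, Step 2 is skipped, and the work is $\tilde O(ns)=\tilde O(s^2/\varepsilon)$.

Otherwise $D\le s\varepsilon$, so $m=\tilde O(s/(\varepsilon D)+\varepsilon^{-2})=\tilde O(s/(\varepsilon D))$. Step 2 costs $\tilde O(n+s/\varepsilon)=\tilde O(s/\varepsilon)$. In Steps 3 and 4, each required row of $P$ is read once, at total cost $\tilde O(sm)$, and at most $1/\gamma$ of its entries are kept. The remaining work is $\tilde O(Dm/\gamma)=\tilde O(sm)$. Altogether, the work is $\tilde O(s^2/(\varepsilon D))$. ∎

### Proof of Theorem 3

*Construction.* Put $d=s-2$ and $\alpha=1/(4L)$. The vertices form three sets $V$, $V'$, and $T$, where $|V|=|V'|=N$. Fix a $d$-regular bipartite graph between $V$ and $V'$, and a vertex $v_0\in V$.

The set $T$ is a rooted tree with root $o$. Every vertex of $V\cup V'$ is assigned to one of its leaves. Under the $S$-condition, $T=\{o\}$. Under the $\bar S$-condition, $T$ is a balanced binary tree with $\lceil2N/s\rceil$ leaves, each assigned between $1$ and $s$ vertices. In both cases $|T|\le h$, and $T$ has at most $1+\log_2h\le4L$ levels.

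For a cyclic permutation $g$ of $V$, define the transitions as follows.

- A vertex $v\in V$ goes to $g(v)$ with probability $1-2\alpha$, to its leaf with probability $\alpha$, and to each neighbor in $V'$ with probability $\alpha/d$.
- A vertex of $V'$ goes to its leaf with probability $\alpha$ and to each neighbor in $V$ with probability $(1-\alpha)/d$.
- The root goes to $v_0$, and every other vertex of $T$ goes to its parent.

This matrix is irreducible and satisfies the required sparsity condition.

*Every solution exhibits a long path.* Let $e=(P^Tp-p)_+$, $\|e\|_q\le\varepsilon$, and $v_t=g^t(v_0)$. Write $e(A)=\sum_{i\in A}e_i$, and similarly $p(A)$. By Hölder's inequality and (3),
$$e(T)+\sum_{t<L}e_{v_t}\le(L+h)^{1/r}\varepsilon\le\frac1{32L}.\tag{8}$$

For any set $A$, the probability flow into $A$ exceeds the flow out of $A$ by at most $e(A)$. Apply this to the union of the top levels of $T$, whose outflow is $p_o$. It shows that every level has mass at most $p_o+e(T)$. Applied to $T$ itself, it gives $\alpha(1-p(T))\le p_o+e(T)$. Adding these bounds, we get $1\le8L(p_o+e(T))$.

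Next, $p_{v_0}\ge p_o-e_{v_0}$ and $p_{v_{t+1}}\ge(1-2\alpha)p_{v_t}-e_{v_{t+1}}$. Since $(1-2\alpha)^L\ge1/2$, (8) yields
$$p_{v_t}\ge\frac1{16L}-\frac1{32L}=\frac1{32L},\qquad 0\le t<L.\tag{9}$$

*Few links of $g$ are read.* Choose $g$ uniformly, and order all lists uniformly and independently. Call a cell *special* if it contains a link $v\to g(v)$. Each row list and column list of a vertex in $V$ has at least $d+1$ cells, exactly one of which is special. The contents of all other cells do not depend on $g$.

Let the algorithm read at most $W\le Ns/1000$ cells in $R$ rounds. Expose the cells one at a time. If fewer than $d/2$ cells of a list have been exposed, the next one is special with conditional probability at most $2/d$. At most $2W/d$ lists have more than $d/2$ cells exposed. So the expected number of special cells read is at most $4W/d\le N/125$. It exceeds $N/20$ with probability at most $0.16$.

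Now fix the orderings and the random choices of the algorithm. Reading a special cell amounts to asking for $g(v)$ or $g^{-1}(v)$. Stop the algorithm before any round that would bring the number of these questions above $N/20$. If it is not stopped, append one more round, asking for $g(v)$ at every $v\in V$ with $p_v\ge1/(32L)$. This adds at most $32L\le N/20$ questions.

Let $\lambda$ be the number of consecutive known links starting at $v_0$. By (9), a successful run that is not stopped ends with $\lambda\ge L$.

*The known path grows slowly.* At the start of a round, the known links split $V$ into $F\ge0.9N$ directed paths, counting single vertices. Given the previous answers, the $F-1$ paths not containing $v_0$ follow the path containing $v_0$ in uniformly random order. Group their positions into consecutive pairs.

Mark each path containing a vertex asked about in this round. At most $N/10$ paths are marked, and a link between two unmarked paths is not revealed. Thus a path in the $j$th pair can become attached to $v_0$ only if each of the first $j-1$ pairs contains a marked path. Given the position of that path, a union bound shows that this has probability at most
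$$\Big(\frac{2\cdot N/10}{F-2}\Big)^{j-1}\le4^{-(j-1)} .$$
Each path is therefore attached with probability at most $\frac{2}{F-1}\cdot\frac43$. The paths contain at most $N$ vertices in total, so the expected increase of $\lambda$ is at most $8N/(3(F-1))\le3$.

Consequently $E\lambda\le3(R+1)$ at the end. Markov's inequality gives $2/3\le0.16+3(R+1)/L$, and so $R\ge L/6-1$. ∎

### Proof of the Corollary

For the upper bound, use Theorem 1(b) if $D_*=\varepsilon^{-1/2}$. Otherwise, use Theorem 2 with $D=\max\{1,s^2/(\varepsilon W)\}$, which is at most $\max\{1,s\varepsilon\}$.

For the lower bound, put
$$L=\big\lfloor10^{-6}\min\{\varepsilon^{-1/2},s^2/(\varepsilon W)\}\big\rfloor .$$
If $L<\log_2(1/\varepsilon)$, there is nothing to prove. Otherwise, take $N=\lfloor s/(320L\varepsilon)\rfloor$. Then $N\ge\max\{s,640L\}$ and $Ns/1000\ge W$. Also $h\le1/(64L\varepsilon)\le2^L$ and $32L^2\varepsilon\le1/2$. So (3) holds with $r=1$, and Theorem 3 applies. ∎

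### Proof of Lemma 2

Parts 2 and 3 below follow [9], parts 1 and 4–6 follow the scheme of [10, 11], and part 7 follows [8, 12]. Besides the Chernoff and Cheeger inequalities, two published results are used.

**(A)** [21, Corollary 6.2.1] Let $Y$ be a random $d_1\times d_2$ matrix such that the spectral norms of $Y$, $E[YY^T]$, and $E[Y^TY]$ are at most $\ell$. For $\eta\le1$, the mean of $t$ independent copies differs from $EY$ by more than $\eta$ with probability at most $(d_1+d_2)\exp(-t\eta^2/(4\ell))$.

**(B)** [19, Theorem 1.1] With high probability, a graph with $m$ edges can be split into induced subgraphs of conductance at least $\phi$, with $\tilde O(\phi m)$ edges between them, using work $\tilde O(m/\phi^2)$ and depth $\tilde O(\phi^{-4})$.

In this proof, $\tilde O$ hides powers of $\Lambda$. Every tolerance $\eta$ is a sufficiently small inverse power of $\Lambda$. Every procedure has nearly linear work and depth $\tilde O(1)$.

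**1. Schur complements.** Suppose $M+M^T$ is positive definite, and put $\|u\|_M^2=u^TMu$. Write $\tilde M\approx_\eta M$ if
$$|u^T(\tilde M-M)v|\le\eta\|u\|_M\|v\|_M\quad\text{for all }u,v.$$
For a partition $C\cup F$ of the indices, let $M[C]=M_{CC}-M_{CF}M_{FF}^{-1}M_{FC}$. A vector $u$ on $C$ has a *left extension* $u'$ with $(M^Tu')_F=0$ and a *right extension* $u''$ with $(Mu'')_F=0$. Both have $M$-norm $\|u\|_{M[C]}$.

If $\tilde M\approx_\eta M$ and $\eta\le1/2$, then $\tilde M[C]\approx_{2\eta}M[C]$. Indeed, let $\tilde v$ be the right extension of $v$ for $\tilde M$. The vector $e=\tilde v-v''$ is supported on $F$, so
$$\|e\|_M^2=e^T(M-\tilde M)\tilde v\le\eta\|e\|_M\|\tilde v\|_M .$$
Hence $\|\tilde v\|_M\le2\|v\|_{M[C]}$. The claim follows from $u^T(\tilde M[C]-M[C])v=u'^T(\tilde M-M)\tilde v$. Consequently, $t$ approximations interleaved with eliminations produce a total error $O(t\eta)$, provided $t\eta$ is small.

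**2. Sampling.** Let $B\ge0$ have row sums $a_i$, column sums $c_j$, and $\ell$ nonzero rows and columns in total. We construct $\tilde B\ge0$ with the same row and column sums and $\tilde O(\ell)$ nonzero entries, such that
$$|u^T(\tilde B-B)v|\le4\eta\Big(\sum_ia_iu_i^2\Big)^{1/2}\Big(\sum_jc_jv_j^2\Big)^{1/2}.\tag{10}$$

Draw $(i,j)$ with probability $\pi_{ij}=B_{ij}(1/a_i+1/c_j)/\ell$, and form the matrix with the single entry $B_{ij}/\pi_{ij}$. Average $\tilde O(\ell/\eta^2)$ such matrices. After entry $(i,j)$ is divided by $\sqrt{a_ic_j}$, a sample has norm at most $\ell$. Its second-moment matrices are diagonal, with entries that are row or column sums of $\ell B_{ij}/(a_i+c_j)$, hence at most $\ell$. By (A), the average satisfies (10) with $\eta$ in place of $4\eta$.

Since $B_{ij}/\pi_{ij}\le\ell\min\{a_i,c_j\}$, the Chernoff inequality shows that all row and column sums have relative error at most $\eta$. Divide by $1+\eta$. Then fill the deficits with at most $\ell$ nonnegative entries by the northwest-corner rule, using prefix sums and merging. By the Cauchy–Schwarz inequality, these two corrections contribute $\eta$ and $2\eta$ to (10).

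For a rank-one matrix given by its factors, the work is $\tilde O(\ell)$. Note also that constants may be subtracted from $u$ and $v$ on the right of (10).

**3. Sparsification.** Call $M$ *$\kappa$-dominant* if $M=\Delta-B$, where $\Delta$ is diagonal with entries at most $\kappa$, $B\ge0$ has zero diagonal, and all row and column sums of $M$ are at least $1$. Then
$$\|u\|_2^2+\tfrac12\sum_{i,j}B_{ij}(u_i-u_j)^2\le\|u\|_M^2\le2\kappa\|u\|_2^2.\tag{11}$$
Taking a Schur complement preserves dominance and does not decrease the remaining row and column sums. Below, $\ln\kappa=O(\Lambda)$.

Any chosen set of entries of $B$ can be replaced by $\tilde O(K)$ entries, where $K$ is the order of $M$. First delete the chosen entries below $\eta/K$, at the cost of an error $\eta$. Group the remaining pairs $\{i,j\}$ by their total chosen weight, within factors of two. In each group, apply (B) with $1/\phi=\tilde O(1)$ so that at most half of the edges are left over, and repeat on those edges. Every index then lies in $\tilde O(1)$ pieces.

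For a piece $B'$ with row and column sums $a_i,c_i$, Cheeger's inequality gives
$$\min_\theta\sum_i(a_i+c_i)(u_i-\theta)^2\le4\phi^{-2}\sum_{i,j}B'_{ij}(u_i-u_j)^2 .$$
Apply part 2 to each piece with tolerance $\eta\phi^2$. Summing by Cauchy–Schwarz and using (11), we obtain a $\kappa$-dominant $O(\eta)$-approximation of $M$. No row or column sum of $M$ decreases. New entries appear only in rows and columns occupied by the chosen entries.

**4. Eliminating an independent set.** If $B_{FF}=0$, then $M[C]=M_{CC}-\sum_{f\in F}B_{Cf}B_{fC}/\Delta_{ff}$. The $f$th term has rank one, row sums at most $B_{if}$, and column sums at most $B_{fj}$. Apply part 2 to it, subtracting the constants $u'_f$ and $v'_f$. By (11), the total error is at most $8\eta\|u\|_{M[C]}\|v\|_{M[C]}$. The result has the same row and column sums as $M[C]$.

**5. Eliminating a constant fraction of the indices.** Select each index with probability $1/4$. Discard those $i$ for which the entries $B_{ij}$ with $j$ selected sum to more than $\Delta_{ii}/2$. By Markov's inequality, each index survives with probability at least $1/8$. Parallel repetition therefore gives a set $F$ containing at least $1/16$ of the indices, such that $A=\Delta_{FF}^{-1}B_{FF}$ has row sums at most $1/2$.

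Put $Z=\sum_{t<h}A^t\Delta_{FF}^{-1}$, so that $Z^{-1}=M_{FF}(I-A^h)^{-1}$. Let $M'$ be $M$ with the block $M_{FF}$ replaced by $Z^{-1}$. For a suitable $h=O(\ln(K\kappa/\eta))$, we have $M'\approx_\eta M$.

To approximate $M'[C]=M_{CC}-B_{CF}ZB_{FC}$, define row vectors $\lambda_1,\dots,\lambda_h$ by
$$\lambda_1\Delta_{FF}=\mathbf 1^TB_{CF}+\mathbf 1^T/h,\qquad\lambda_{t+1}\Delta_{FF}=\lambda_tB_{FF}+\mathbf 1^T/h .$$
Their sum $\lambda$ satisfies $\lambda M_{FF}\le\mathbf 1^TB_{CF}+\mathbf 1^T\le\mathbf 1^TM_{FF}$. Since $M_{FF}^{-1}\ge0$, we get $\lambda\le\mathbf 1^T$.

Form a matrix $\hat M$ indexed by $C$ and $h$ copies of $F$. Its rows in $C$ are those of $M$, with the $F$-entries placed in copy $1$. Row $f$ of copy $t$ is $\lambda_t(f)$ times row $f$ of $M$. Its diagonal entry stays in copy $t$, and its other $F$-entries are placed in copy $t+1$, or dropped if $t=h$.

Back substitution shows that $\hat M[C]=M'[C]$. The row and column sums of $\hat M$ are at least $1$ on $C$ and at least $1/(h\kappa)$ elsewhere. Thus $h\kappa\hat M$ is $h\kappa^2$-dominant.

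Eliminate copies $1,\dots,h$ in turn by part 4. After each elimination, sparsify the rows in $C$ by part 3. The rows of the remaining copies are unchanged, so each copy is independent when its turn comes. With suitably smaller inner tolerances, part 1 shows that the result is an $\eta$-approximation of $M'[C]$. It is $\kappa$-dominant and has $\tilde O(K)$ entries.

**6. Solving a dominant system.** Repeat part 5 until no indices remain. This gives $\ell=O(\ln2K)$ nested sets $C_0\supset C_1\supset\cdots$, where $C_0$ contains all indices, and matrices $M_t'$ on $C_t$. Put
$$E_0=M_0'-M,\qquad E_t=M_t'-M_{t-1}'[C_t],\qquad\tilde M=M+\sum_tE_t,$$
padding with zeros. Block elimination of $\tilde M$ has pivots $Z_t^{-1}$ and the sparse off-diagonal blocks of $M_t'$. So $\tilde M^{-1}$ can be applied with nearly linear work and depth $\tilde O(1)$.

Let $|u|_t=\|u_{C_t}\|_{M[C_t]}$ and $|u|=\max_t|u|_t$. By part 1, $|u^TE_tv|\le O(\ell\eta)|u|_t|v|_t$.

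Suppose $g$ is supported on $C_t$ and $u^Tg\le|u|_t$ for all $u$. We claim that $y=M^{-1}g$ has $|y|\le1$. For $j\ge t$, let $u$ be the left extension of $y_{C_j}$ for $M[C_t]$. Then $|y|_j^2=u^Tg\le|u|_t=|y|_j$. For $j<t$, we have $|y|_j^2=y^Tg=|y|_t^2$. This proves the claim.

Hence $M^{-1}(\tilde M-M)$ has operator norm $O(\ell^2\eta)\le1/3$ with respect to $|\cdot|$. The iteration $y:=y+\tilde M^{-1}(b-My)$ therefore halves the error in this norm. By (11), this norm is within a factor $\sqrt{2\kappa}$ of the Euclidean norm, so $\tilde O(1)$ iterations suffice.

**7. Scaling.** Let $A_t=(1+\theta_t)I-G$, where $\theta_0=1$ and $\theta_{t+1}=\max\{0,(\theta_t-\gamma)/2\}$. After $O(\ln(1/\gamma))$ steps, $A_t=I-G$. Systems with $A_0$ are solved by the Neumann series.

Since $\|A_t^{-1}\|_1\le1/(\theta_t+\gamma)$, we have $\|I-A_{t+1}A_t^{-1}\|_1\le1/2$. Thus $\tilde O(1)$ calls to a solver for $A_t$ produce $z$ with $\|A_{t+1}z-2\cdot\mathbf 1\|_1\le1$. Then $1/2\le z_i\le3K/\gamma$, and $(2/\gamma)A_{t+1}\operatorname{diag}(z)$ is $(12K/\gamma^2)$-dominant. Part 6 now gives a solver for $A_{t+1}$ that makes no calls to the earlier solvers.

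Finally, compute $(I-G)^{-1}b\ge0$ with $l_1$ error at most $\delta\|b\|_1/2$, and take the positive part. The residual is at most $\delta\|b\|_1$.

There are $\tilde O(1)$ calls to (B). A small graph can be replaced by $\tilde O(1)$ disjoint copies of itself, keeping the copy with the fewest cut edges. Each call can therefore be made to fail with an arbitrarily small inverse-polylogarithmic probability. The whole procedure then succeeds within its resource bounds with probability at least $1/2$. Run $\lceil\log_2\sigma^{-1}\rceil$ independent copies, cut off at these bounds, and check their residuals. ∎
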